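# A Short Proof of Local Partitioning for Directed Graphs Using PageRank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a set of states of a finite ergodic Markov chain, with stationary measure at most $1/2$ and conductance at most $\alpha/16$. Andersen, Chung, and Lang showed that if a seed is drawn from the stationary distribution restricted to $S$, then with probability at least $1/2$ a sweep over its personalized PageRank vector, with jump probability $\alpha$, finds a set of conductance $O(\sqrt{\alpha\log|S|})$. We give a short, self-contained proof of this theorem. We bound the boundary of each level set of the PageRank vector by conservation of probability, and integrate the bound over the level. No mixing estimate, induction, or iteration is needed. The proof gives the explicit bound $36\sqrt{\alpha\ln(12|S|)}$, attained by a set whose measure is at most $3/2$ times that of $S$.

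## 1. Introduction

In a large directed network, one often wants a cluster around a given vertex rather than a partition of the whole graph. A standard method is to compute the personalized PageRank vector of that vertex, sort the vertices by the ratio of PageRank to stationary probability, and take the best initial segment. This method was analyzed for undirected graphs in [Andersen et al. 06]. The main theorem of [Andersen et al. 08] extends the guarantee to all ergodic Markov chains, and hence to directed graphs.

Both papers follow the method of [Lovász and Simonovits 90]. They associate a concave curve with the PageRank vector, derive a recurrence for the curve, and prove by induction that it lies below a family of square-root functions.

For undirected graphs, a simpler analysis was given in [Andersen and Chung 07]. It is the simplest earlier analysis that we know, and recent work still cites it as the simplified one [Wei and Yang 26]. Its key lemma says that the sorted PageRank values cannot drop sharply just after a sweep set with a large boundary. One locates a suitable first sweep set, applies the lemma along a sequence of sets of geometrically growing volume, and adds up the drops. A compact version appears in [Kwok et al. 15, Section 3]. A related estimate for undirected graphs, with the sweep sets indexed by thresholds, is in [Kawarabayashi and Thorup 19].

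In this paper, we prove the full directed theorem with neither the curve nor the sequence of sets. The proof rests on one estimate. If $T_t$ is the set of vertices where PageRank exceeds $t$ times the stationary distribution $\pi$, and $\partial T_t$ is its outgoing boundary, then

$$\int_a^b \pi(\partial T_t)\,dt\;\le\;2\sqrt{\alpha\ln(b/a)}\qquad\text{for all }0<a<b.$$

The theorem follows by comparing this with $\int_a^b\pi(T_t)\,dt$, which is bounded below by a constant for most seeds when $a$ and $b$ are chosen suitably.

Several ingredients come from earlier work. Inequality (6.1) below is a directed form of the flow bound behind the lemma of Andersen and Chung. Integrating over level sets is familiar from proofs of the Cheeger inequality (see [Chung 97]). The bound on the probability of escaping from $S$ goes back to [Spielman and Teng 13] and [Andersen et al. 06], and we select good seeds as in [Andersen et al. 08], with different constants. Our contribution is the integrated estimate and its use in place of the induction or iteration. Everything that we use is proved here.

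Section 2 fixes the notation. Section 3 states the theorem and derives it from two lemmas. Section 4 specializes it to directed graphs. Section 5 compares the proof with the earlier one and extends it to approximate PageRank vectors. The two lemmas are proved in Section 6.

## 2. Preliminaries

Let $M$ be the transition matrix of an ergodic Markov chain on a set $V$ of $n$ vertices, and let $\pi=\pi M$ be its stationary distribution, which is positive at every vertex. Vectors are row vectors, and inequalities between them hold entrywise. We write $1_v$ for the distribution concentrated at $v$.

For $T\subseteq V$, let $\bar T=V\setminus T$, and let $\partial T$ be the set of edges $(u,w)$ with $u\in T$ and $w\in\bar T$. For any real vector $x$, put

$$x(T)=\sum_{u\in T}x(u),\qquad x(\partial T)=\sum_{u\in T,\;w\in\bar T}x(u)M(u,w).$$

The mass that a set loses in one step is its outflow minus its inflow:

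$$x(T)-(xM)(T)=x(\partial T)-x(\partial\bar T).\tag{2.1}$$

### 2.1. Conductance and Sweeps

**Definition 2.1.** The *conductance* of a nonempty proper subset $T$ of $V$ is

$$\Phi_M(T)=\frac{\pi(\partial T)}{\min(\pi(T),\,1-\pi(T))}.$$

**Definition 2.2.** Given a vector $p\ge0$, list the vertices in nonincreasing order of $p(u)/\pi(u)$. The nonempty proper initial segments of the list are the *sweep sets* of $p$, and $\Phi_M(p)$ is the least of their conductances. The *level sets* of $p$ are

$$T_t=\{u: p(u)>t\,\pi(u)\},\qquad t\ge0.$$

Every level set other than $\emptyset$ and $V$ is a sweep set, however ties are broken. Since $u\in T_t$ exactly when $t<p(u)/\pi(u)$, we have

$$\int_a^\infty\pi(T_t)\,dt=\sum_{u\in V}\max\bigl(p(u)-a\pi(u),\,0\bigr)\qquad\text{for all }a\ge0.\tag{2.2}$$

### 2.2. Personalized PageRank

**Definition 2.3.** For a jump probability $\alpha\in(0,1]$ and a starting vector $s$, the *PageRank vector* $\mathrm{pr}_M(\alpha,s)=\alpha\sum_{k\ge0}(1-\alpha)^k sM^k$ is the unique solution $p$ of

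$$p=\alpha s+(1-\alpha)pM.\tag{2.3}$$

The *personalized PageRank vector* of a vertex $v$ is $\mathrm{pr}_M(\alpha,v)=\mathrm{pr}_M(\alpha,1_v)$.

The series shows that the map $s\mapsto\mathrm{pr}_M(\alpha,s)$ is linear, preserves order and total mass, and fixes $\pi$. In particular,

$$s\le c\,\pi\quad\text{implies}\quad\mathrm{pr}_M(\alpha,s)\le c\,\pi.\tag{2.4}$$

## 3. Local Partitioning for Ergodic Markov Chains

The following is Theorem 3.1 of [Andersen et al. 08], with an explicit constant and an added bound on the measure of the set that is found.

**Theorem 3.1.** *Let $M$ be an ergodic Markov chain with stationary distribution $\pi$, and let $\alpha\in(0,1]$. Suppose that the nonempty set $S$ satisfies $\pi(S)\le1/2$ and $\Phi_M(S)\le\alpha/16$. Choose $v\in S$ with probability $\pi(v)/\pi(S)$. Then, with probability at least $1/2$, the vector $\mathrm{pr}_M(\alpha,v)$ has a sweep set $T$ with*

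$$\Phi_M(T)\le36\sqrt{\alpha\ln(12|S|)}\qquad\text{and}\qquad\pi(T)\le\tfrac32\pi(S).$$

For $|S|\ge2$ we have $\ln(12|S|)\le5\ln|S|$, so the theorem gives $\Phi_M(\mathrm{pr}_M(\alpha,v))=O(\sqrt{\alpha\log|S|})$. For $|S|=1$, the logarithm in this notation must be read as a positive constant, as it is in the original proof.

We use two lemmas. The first says that the level sets have small boundaries on average. The second says that PageRank tends to stay in $S$, which will force the level sets to have large measure on average.

**Lemma 3.2.** *Let $p\ge0$ satisfy $p(V)\le1$ and $p\le pM+\alpha1_v$, for some vertex $v$ and some $\alpha>0$. Then the level sets of $p$ satisfy*

$$\int_a^b\pi(\partial T_t)\,dt\le2\sqrt{\alpha\ln(b/a)}\qquad\text{for all }0<a<b.$$

**Lemma 3.3.** *If $0<\pi(S)\le1/2$ and $v\in S$ is chosen with probability $\pi(v)/\pi(S)$, then the expected value of $\mathrm{pr}_M(\alpha,v)(\bar S)$ is at most $\Phi_M(S)/\alpha$.*

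Their proofs are in Section 6.

**Proof of Theorem 3.1.** Let $p=\mathrm{pr}_M(\alpha,v)$. By (2.3), $p$ satisfies the hypotheses of Lemma 3.2. Consider the two conditions

$$p(S)\ge\frac56\qquad\text{and}\qquad\pi(v)\ge\frac{\pi(S)}{8|S|}.\tag{3.1}$$

By Lemma 3.3 and Markov's inequality, the first fails with probability at most $6/16$. The second fails with probability at most $1/8$, since each vertex violating it is chosen with probability less than $1/(8|S|)$. So both hold with probability at least $1/2$. Assume that they do, and set

$$a=\frac{2}{3\pi(S)},\qquad b=\frac{8|S|}{\pi(S)}=12|S|\,a.$$

Since $1_v\le b\pi$, we have $p\le b\pi$ by (2.4), so $T_t$ is empty for $t\ge b$. Thus (2.2) gives

$$\int_a^b\pi(T_t)\,dt\;\ge\;p(S)-a\pi(S)\;\ge\;\frac56-\frac23=\frac16.\tag{3.2}$$

For $t\ge a$ we have $\pi(T_t)\le1/t\le\frac32\pi(S)\le\frac34$, and hence $1-\pi(T_t)\ge\pi(T_t)/3$. Let $T$ have the least conductance among the nonempty sets $T_t$ with $t\ge a$; there is such a set by (3.2). Then $T$ is a sweep set, $\pi(T)\le\frac32\pi(S)$, and $\pi(\partial T_t)\ge\Phi_M(T)\,\pi(T_t)/3$ for every $t\ge a$. By (3.2) and Lemma 3.2,

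$$\frac{\Phi_M(T)}{18}\;\le\;\frac{\Phi_M(T)}{3}\int_a^b\pi(T_t)\,dt\;\le\;\int_a^b\pi(\partial T_t)\,dt\;\le\;2\sqrt{\alpha\ln(12|S|)}.\qquad\square$$

## 4. Partitioning a Directed Graph

Both applications in [Andersen et al. 08] follow by choosing $M$. Let $W$ be the random-walk matrix of a directed graph, with self-loops added where necessary to make every out-degree positive.

If the graph is strongly connected, then the lazy walk $\frac12(I+W)$ is ergodic, and Theorem 3.1 applies to it.

For an arbitrary graph, fix $\beta\in(0,1]$, and let $M_\beta$ be the chain that jumps to a uniformly random vertex with probability $\beta$ and otherwise follows $W$. All its entries are positive, so it is ergodic. Its stationary distribution is the global PageRank vector. Taking $M=M_\beta$ in Theorem 3.1 gives Corollary 5.1 of that paper.

## 5. Concluding Remarks

### 5.1. Why Is No Iteration Needed?

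The argument of [Andersen and Chung 07], as presented in [Kwok et al. 15], prescribes an increase in volume and bounds the resulting drop in PageRank. That bound depends on the current volume, so the volume has to be followed from step to step. The argument therefore needs a starting set, found by a pigeonhole argument on a harmonic sum, then a sequence of jumps, and then a geometric series for the total drop.

In Lemma 3.2 we instead prescribe the ratio $1+\varepsilon$ between two levels, and leave the measure between them as an error term. We never estimate this term at any particular level, because its integral over all levels is at most $\varepsilon$. One integration thus replaces all three steps. Reversibility is not used, since the flow entering a level set is discarded on account of its sign.

### 5.2. Cuts from Approximate PageRank Vectors

Section 6.2 of [Andersen et al. 08] mentions an error analysis for approximate vectors, but does not carry it out. Because Lemma 3.2 assumes only an inequality, the analysis is brief. We use the notion of approximation from [Andersen et al. 06], with degrees replaced by $\pi$.

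**Corollary 5.1.** *Under the hypotheses of Theorem 3.1, the following holds with probability at least $1/2$. Every nonnegative vector of the form $\tilde p=\mathrm{pr}_M(\alpha,1_v-r)$, where $0\le r\le\pi/(12\pi(S))$, has a sweep set $T$ with $\Phi_M(T)\le72\sqrt{\alpha\ln(12|S|)}$ and $\pi(T)\le\frac32\pi(S)$.*

**Proof.** Assume (3.1) for $p=\mathrm{pr}_M(\alpha,v)$. By linearity and (2.4),

$$p-\frac{\pi}{12\pi(S)}\le\tilde p\le p.$$

Hence $\tilde p(V)\le1$, $\tilde p\le b\pi$, and $\tilde p(S)\ge3/4$. Since $r$ and $\tilde p$ are nonnegative, (2.3) gives $\tilde p\le\tilde pM+\alpha1_v$. The proof of Theorem 3.1 now applies to $\tilde p$, with $1/12$ in place of $1/6$ in (3.2). $\square$

## 6. Appendix: Proofs of the Two Lemmas

**Proof of Lemma 3.2.** Fix $t>0$ and let $x=p-t\pi$. This vector is positive on $T_t$ and nonpositive elsewhere, so $x(\partial\bar T_t)\le0$. Since $\pi M=\pi$, we also have $x-xM=p-pM\le\alpha1_v$. Therefore (2.1) gives

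$$x(\partial T_t)\le\alpha.\tag{6.1}$$

Let $\varepsilon>0$. Give each edge $(u,w)$ the weight $\pi(u)M(u,w)$, and divide the edges of $\partial T_t$ into two classes.

- The edges with $u\in T_{(1+\varepsilon)t}$ have $x(u)>\varepsilon t\,\pi(u)$. Every term of the sum in (6.1) is nonnegative, so these edges have total weight at most $\alpha/(\varepsilon t)$.
- The other edges start in $T_t\setminus T_{(1+\varepsilon)t}$, so their total weight is at most the measure of that set.

Adding the two bounds, we obtain

$$\pi(\partial T_t)\le\frac{\alpha}{\varepsilon t}+\Bigl(\pi(T_t)-\pi(T_{(1+\varepsilon)t})\Bigr).$$

The term in parentheses is nonnegative. By (2.2) with $a=0$, its integral over $(0,\infty)$ is $p(V)-p(V)/(1+\varepsilon)\le\varepsilon$. Hence

$$\int_a^b\pi(\partial T_t)\,dt\le\frac{\alpha}{\varepsilon}\ln\frac ba+\varepsilon.$$

Take $\varepsilon=\sqrt{\alpha\ln(b/a)}$. $\square$

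**Proof of Lemma 3.3.** Let $\pi_S$ be the distribution of $v$, and let $q=\mathrm{pr}_M(\alpha,\pi_S)$. By linearity, the expected value in question is $q(\bar S)$. By (2.4) we have $q\le\pi/\pi(S)$, so $q(\partial S)\le\Phi_M(S)$. Since $\pi_S(\bar S)=0$, equations (2.3) and (2.1) give

$$q(\bar S)=(1-\alpha)(qM)(\bar S)\le(1-\alpha)\bigl(q(\bar S)+q(\partial S)\bigr)\le(1-\alpha)\,q(\bar S)+\Phi_M(S).$$

Thus $q(\bar S)\le\Phi_M(S)/\alpha$. $\square$
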